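\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\naf}{\mathbf{not}\,}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\proofof}[1]{\medskip\noindent$\hookrightarrow$\ Proof of #1}

\title{World Views as Minimal Solutions:\\
A Short Proof of the Complexity of Rational Semantics\\
for Propositional Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the rational semantics of Shen and Eiter, the answer sets of a logic
program are its minimal well-supported models, and its world views are
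collections of answer sets that satisfy a maximal set of epistemic
negations. Shen and Eiter classified five reasoning tasks for six classes of
finite propositional programs, with completeness results from NP to
$\Sigma^p_5$. Their proof combines the results of three earlier papers with
seven further reductions. We prove the whole classification directly from
the definitions. First, we give a short proof of the fixpoint
characterization of well-supportedness. Second, we show that world views can
represent exactly the subset-minimal solutions of any quantified Boolean
formula with prefix $\forall$, $\forall\exists$ or $\forall\exists\forall$,
depending on the program class. Third, we obtain all lower bounds from this
one construction and a saturation identity of classical logic. For cautious
inference, hardness holds for negated atoms. We show that in the disjunctive
classes it cannot hold for atoms, unless the polynomial hierarchy collapses.
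\end{abstract}

\section{Introduction}

In answer set programming, the solutions of a problem are described as the
intended models of a set of rules. The stable models of \citet{GL88} serve
this purpose for rules with one atom in the head and literals in the body.
Later languages added disjunctive heads \citep{GL91} and epistemic operators
\citep{G91,SE16}. The latter refer to a whole collection of answer sets,
called a world view.

\citet{SE25} give these languages a common \emph{rational semantics}, which
extends the well-supportedness of \citet{F94} and minimizes knowledge twice:
among models, and among candidate world views. Their principal technical
result determines its complexity in the propositional case (their Table~2,
which includes their Theorems~16--22). In particular, world view existence
is $\Sigma^p_4$-complete, and truth of a formula in some world view is
$\Sigma^p_5$-complete.

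Their proof, the only one known to us, goes class by class. Many entries are
transferred from other semantics \citep{S14,SE16,SE19}, and seven reductions
supply the others. The highest levels pass through a problem called MINQASAT
and two quantified generalizations of it, and the $\Sigma^p_5$ bound is given
as a sketch. This suggests a question:

\begin{quote}
\textbf{Q:} Does the classification follow from one construction whose
correctness can be read off the definitions?
\end{quote}

\smallskip\noindent\textbf{Our answer to Q.}
It does. The difficult step in the existing proof is to gain a quantifier
from the maximality of world views. For this, a previous encoding is
rewritten: each rule is guarded by a switch, and saturation rules create a
default candidate that competes with the old ones. The candidates of the
rewritten program must then be analyzed again.

We avoid this step. We encode a set $\sigma$ of atoms so that a
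\emph{smaller} $\sigma$ makes \emph{more} epistemic negations true. The
reduction for world view existence then already produces exactly the minimal
solutions of its input formula. Saturation can therefore be applied to that
formula, in classical logic, before any program is built. The same identity
handles the minimality of answer sets.

\smallskip\noindent\textbf{Goal and main contributions.}
We aim at a complete proof of the classification that uses no earlier result
about logic programs.
\begin{enumerate}
\item[(1)] We reprove the fixpoint characterization of well-supported models
\citep[Theorem~4]{SE25} in two paragraphs (Theorem~\ref{th:fix}).
\item[(2)] We represent the minimal solutions of a quantified Boolean formula
(QBF) by world views. The prefix may be $\forall$, $\forall\exists$ or
$\forall\exists\forall$, depending on the program class
(Theorem~\ref{th:wv}).
\item[(3)] We derive every entry of the classification for finite
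propositional programs (Theorem~\ref{th:main}). We also settle where atomic
queries suffice for hardness (Remark~\ref{rem:atom}).
\end{enumerate}
The separate results of \citet{SE25} on recognizing well-supported models
(their Table~1) and on other semantics are neither used nor claimed here.

\smallskip\noindent\textbf{Organisation.}
Section~\ref{sec:prel} recalls the semantics, and Section~\ref{sec:fix}
treats well-supportedness. Section~\ref{sec:rep} contains the construction
and Section~\ref{sec:comp} the classification. Section~\ref{sec:rel} traces
the ingredients to earlier work, and Section~\ref{sec:concl} concludes. Full
proofs appear in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prel}

The semantic definitions are those of \citet{SE25}. Formulas are classical
propositional formulas. An interpretation is identified with its set of true
atoms. Minimality and maximality always refer to inclusion.

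\paragraph{Programs.}
An \emph{epistemic negation} is an expression $\naf F$, where $F$ is a
formula. An \emph{epistemic formula} is a Boolean combination of atoms and
epistemic negations. A \emph{program} consists of rules
$H_1\mid\dots\mid H_m\leftarrow B$, where $m\ge1$ and $H_1,\dots,H_m,B$ are
epistemic formulas. A body $\top$ is omitted, so a set of atoms is also a
set of facts.

A program is \emph{epistemic-free} if $\mathbf{not}$ does not occur in it.
It is \emph{normal} if $m=1$ in all rules; \emph{disjunctive} programs have
no such restriction. It has \emph{atomic heads} if each head consists of
atoms or is $\bot$. It is \emph{simple} if, in addition, each body is a
conjunction of expressions $L$, $\naf L$ and $\neg\naf L$ with literals $L$.

\paragraph{Answer sets.}
An interpretation $I$ is a \emph{model} of an epistemic-free program if it
satisfies some $H_i$ in every rule whose body it satisfies. For a set $S$ of
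formulas, we write $S\models_I F$ for
$S\cup\{\neg p : p\notin I\}\models F$. Thus $S\models_I F$ says that every
$J\subseteq I$ satisfying $S$ satisfies $F$.

\begin{definition}[Well-supportedness]\label{def:ws}
A model $I$ of an epistemic-free normal program $\Pi$ is
\emph{well-supported} if there are a set $\V$ of heads of rules whose bodies
hold in $I$, and strict well-founded partial orders $\prec_h$ on $\V$ and
$\prec$ on $I$, with the following properties.
\begin{enumerate}
\item[(a)] If $H\leftarrow B$ is in $\Pi$ and $\V\models_I B$, then
$H\in\V$.
\item[(b)] Each $H\in\V$ has a rule $H\leftarrow B$ in $\Pi$ and a set
$S\subset\V$ of $\prec_h$-predecessors of $H$ with $S\models_I B$.
\item[(c)] Each $p\in I$ has rules $H_i\leftarrow B_i$ in $\Pi$
($1\le i\le m$, $m\ge1$) and a set $S\subset\V$ of common
$\prec_h$-predecessors of the $H_i$ such that $S\models_I B_i$ for all $i$,
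$S\cup\{H_1,\dots,H_m\}\models_I p$, and $q\prec p$ for all $q\in I$ with
$S\models_I q$.
\end{enumerate}
\end{definition}

Now let $I$ be a model of any epistemic-free program $\Pi$. A
\emph{selection} for $I$ is a normal program obtained by dropping the rules
whose bodies are false in $I$ and keeping, in each other rule, one head
formula that is true in $I$. The model $I$ is \emph{well-supported in} $\Pi$
if it is well-supported in some selection for $I$.

\begin{definition}[Rational answer sets]
The set $\AS(\Pi)$ of \emph{answer sets} of an epistemic-free program $\Pi$
consists of the minimal elements among its well-supported models.
\end{definition}

These notions depend on rule bodies only up to classical equivalence, so we
simplify bodies freely.

\paragraph{World views.}
Let $\A$ be a nonempty set of interpretations. Then $\naf F$ is \emph{true
in} $\A$ if some member of $\A$ falsifies $F$. An epistemic formula or rule
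is true in $\A$ if all members satisfy it once its epistemic negations are
replaced by their truth values in $\A$. If all rules of $\Pi$ are true in
$\A$, then $\A$ is an \emph{epistemic model} of $\Pi$.

A \emph{guess} $\Phi$ is a set of epistemic negations occurring in $\Pi$.
The \emph{reduct} $\Pi^\Phi$ replaces $\naf F$ by $\top$ if $\naf F\in\Phi$,
and by $\neg F$ otherwise. Let $\Phi_\A$ be the set of epistemic negations
of $\Pi$ that are true in $\A$.

\begin{definition}[Rational world views]
A \emph{candidate} is an epistemic model $\A$ of $\Pi$ with
$\A=\AS(\Pi^{\Phi_\A})$. It is a \emph{world view} if no candidate $\A'$ has
$\Phi_\A\subsetneq\Phi_{\A'}$.
\end{definition}

Call $\Phi$ \emph{admissible} if $\A=\AS(\Pi^\Phi)$ is nonempty and
$\Phi_\A=\Phi$. Such an $\A$ is automatically an epistemic model. Indeed,
its members satisfy $\Pi^\Phi$, and for $\naf F\notin\Phi$ the substitute
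$\neg F$ is false in all of them. Hence
\begin{equation}\label{eq:wv}
\text{the world views of $\Pi$ are the sets $\AS(\Pi^\Phi)$ for the maximal
admissible guesses $\Phi$.}
\end{equation}

\paragraph{Quantified Boolean formulas.}
An $\exists_m$-formula ($\forall_m$-formula) is a prenex QBF with $m$
alternating quantifier blocks, the first existential (universal). For $m=0$
it is a propositional formula. A \emph{solution} of a QBF $\Theta(W)$ with
free atoms in the finite set $W$ is a set $\sigma\subseteq W$ that makes it
true. We use two standard facts.
\begin{itemize}
\item For fixed $m\ge1$, truth of closed $\exists_m$-formulas is
$\Sigma^p_m$-complete under polynomial-time many-one reductions
\citep{St76,W76}.
\item A propositional formula can be converted in polynomial time to an
equivalent formula $\exists T\,C$, with fresh atoms $T$ and $C$ in
conjunctive normal form (CNF) \citep{T68}.
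\end{itemize}

\section{Characterizing Well-Supported Models by a Fixpoint}\label{sec:fix}

For an epistemic-free normal program $\Pi$ with a model $I$, put
\[
D_0=\emptyset,\qquad
D_{n+1}=\{H : (H\leftarrow B)\in\Pi,\ D_n\models_I B\},\qquad
D=\bigcup_{n\ge0}D_n .
\]
The stages $D_n$ increase with $n$. If a model $J\subseteq I$ of $\Pi$
satisfies $D_n$, then it satisfies every body $B$ with $D_n\models_I B$, and
therefore $D_{n+1}$. By induction,
\begin{equation}\label{eq:sound}
\text{every model $J\subseteq I$ of $\Pi$ satisfies $D$; in particular, $I$
does.}
\end{equation}

\begin{restatable}{theorem}{ThFix}\label{th:fix}
A model $I$ of an epistemic-free normal program, finite or infinite, is
well-supported iff $D\models_I p$ for all $p\in I$.
\end{restatable}

For atomic heads, $D$ and its stages are subsets of $I$, and the criterion
becomes:
\begin{equation}\label{eq:atomic}
\begin{gathered}
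I\text{ is well-supported iff }D=I,\\
D_n\models_I B\text{ iff $B$ holds in every $J$ with }
D_n\subseteq J\subseteq I.
\end{gathered}
\end{equation}
In particular, each atom of a well-supported model is then the selected head
of a rule whose body holds in that model.\footnote{So $\bot\leftarrow B$ may
be replaced by $c\leftarrow B\wedge\neg c$ with a fresh atom $c$, which
belongs to no well-supported model. Our lower bounds thus do not depend on
allowing $\bot$ as a head.} The lower bounds need nothing else about
well-supportedness.

\section{Representing Minimal Solutions by Answer Sets and World Views}
\label{sec:rep}

We consider six classes of finite programs: normal or disjunctive, and
simple, with atomic heads, or general. To each class we attach the numbers
\[
b=\begin{cases}0&\text{simple},\\1&\text{otherwise},\end{cases}
\qquad
d=\begin{cases}0&\text{normal},\\1&\text{disjunctive},\end{cases}
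\qquad k=1+b+d.
\]

\subsection{Saturation in classical logic}

For a QBF $\Theta$, disjoint sets $X,Y$ of atoms not bound in $\Theta$, and
fresh atoms $g$ and $X'=\{x':x\in X\}$, let
\[
\sat_{X,Y,g}(\Theta)=
\bigwedge_{x\in X}(x'\equiv\neg x)\ \wedge\
\bigwedge_{y\in Y}(\neg g\vee y)\ \wedge\ (g\vee\Theta).
\]
Moving the quantifiers of $\Theta$ to the front gives a QBF with the same
prefix. If $\Theta$ is a CNF, we get a CNF by adding $g$ to each of its
clauses and writing each equivalence as two clauses. The next lemma is a
version of the saturation argument of \citet{EG93}.

\begin{restatable}{lemma}{LemSat}\label{lem:sat}
For every QBF $\Theta(X,Y)$, the formula $\sat_{X,Y,g}(\Theta)$ has a
solution. It has a minimal solution containing $g$ iff
$\exists X\forall Y\,\neg\Theta$ is true.
\end{restatable}

\subsection{Answer sets}

Let $W$ and $U$ be disjoint finite sets of atoms. The atoms in $W$ will be
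supplied as facts, and those in $U$ will be chosen by the program. A
\emph{test} is a formula $\Theta(W,U)$ that is a CNF if $b=0$, and has the
form $\forall Z\,\psi$ with $Z\ne\emptyset$ and propositional $\psi$ if
$b=1$. For $b=0$ put $Z=\emptyset$. The program $P(\Theta)$ consists of one
of the first two lines and one of the last two lines below, where $t$ and
the $\bar u$ are fresh:
\begin{align*}
d=0:&\quad u\leftarrow\neg\bar u,\qquad \bar u\leftarrow\neg u
   &&(u\in U),\\
d=1:&\quad t,\qquad u\mid t &&(u\in U),\\[4pt]
b=0:&\quad \bot\leftarrow\neg L_1\wedge\dots\wedge\neg L_j
   &&(L_1\vee\dots\vee L_j\text{ a clause of }\Theta),\\
b=1:&\quad z\leftarrow\psi,\qquad \bot\leftarrow\neg z &&(z\in Z).
\end{align*}
After cancelling double negations, this program lies in the given class. The
last line demands all of $Z$, but can derive it only if $\psi$ holds
regardless of $Z$. For $\tau\subseteq U$, let
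$\tau^+=\tau\cup\{\bar u:u\in U\setminus\tau\}$ if $d=0$, and
$\tau^+=\tau\cup\{t\}$ if $d=1$.

\begin{restatable}{lemma}{LemAS}\label{lem:as}
Let $\Theta(W,U)$ be a test and $\sigma\subseteq W$. The answer sets of
$P(\Theta)\cup\sigma$ are the sets $\sigma\cup\tau^+\cup Z$, where $\tau$
ranges over all solutions of $\Theta(\sigma,U)$ if $d=0$, and over its
minimal solutions if $d=1$.
\end{restatable}

For $d=1$, Lemma~\ref{lem:sat} turns this minimization into a quantifier.
All classes can then be described by a single statement.

\begin{restatable}{lemma}{LemBrave}\label{lem:brave}
For each class, an $\exists_k$-formula $\Psi(W)$ can be translated in
polynomial time into an atom $g$ and an epistemic-free program $P$ of that
class, with atomic heads that avoid $W$, such that for all
$\sigma\subseteq W$: the program $P\cup\sigma$ has an answer set, and it has
one containing $g$ iff $\Psi(\sigma)$ is true.
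\end{restatable}

\subsection{World views}

Given a $\forall_k$-formula $\Theta(W)$, take $P$ and $g$ from
Lemma~\ref{lem:brave} for $\Psi=\neg\Theta$. Let $E(\Theta)$ be $P$ together
with the following simple normal rules, where $f$ and the $\hat w$ are
fresh:
\begin{align}
&\hat w\leftarrow\naf\neg\hat w,\qquad w\leftarrow\neg\hat w
  \qquad(w\in W),\label{eq:choose}\\
&f\leftarrow\naf f\wedge\naf\neg g.\label{eq:check}
\end{align}
Rules~\eqref{eq:choose} choose the input $\sigma$, and
rule~\eqref{eq:check} rejects it if an answer set contains $g$. The point is
that each $w$ has just one epistemic negation, and this is true exactly when
$w\notin\sigma$. Maximizing the guess therefore minimizes $\sigma$.

\begin{restatable}{theorem}{ThWV}\label{th:wv}
For each class and each $\forall_k$-formula $\Theta(W)$, the program
$E(\Theta)$ belongs to the class and is computable in polynomial time. Its
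world views correspond one-to-one to the minimal solutions $\sigma$ of
$\Theta$. Every member $M$ of the world view for $\sigma$ has
$M\cap W=\sigma$.
\end{restatable}

\section{Complexity of Rational Semantics}\label{sec:comp}

For an epistemic-free program and a formula $F$, the tasks are to decide
whether (R1) an answer set exists, (R2) some answer set satisfies $F$, and
(R3) every answer set satisfies $F$. The last two are known as brave and
cautious inference. For a program with epistemic negation and an epistemic
formula $F$, the tasks are to decide whether (E1) a world view exists, and
(E2) $F$ is true in some world view.

\begin{restatable}{theorem}{ThMain}\label{th:main}
For each of the six classes of finite propositional programs, the tasks
(R1), (R2), (R3), (E1) and (E2) are complete for
\[
\Sigma^p_{1+b},\qquad\Sigma^p_k,\qquad\Pi^p_k,\qquad
\Sigma^p_{k+1},\qquad\Sigma^p_{k+2},
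\]
respectively. Hardness holds when $F$ is an atom in (R2) and (E2), and a
negated atom in (R3). If $F$ is restricted to atoms, (R3) is
$\Pi^p_{1+b}$-complete.
\end{restatable}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|ccc|cc|}
\hline
class & $k$ & (R1) & (R2) & (R3) & (E1) & (E2)\\
\hline
normal, simple & 1 & NP & NP & coNP & $\Sigma^p_2$ & $\Sigma^p_3$\\
normal, atomic heads or general & 2 & $\Sigma^p_2$ & $\Sigma^p_2$ &
  $\Pi^p_2$ & $\Sigma^p_3$ & $\Sigma^p_4$\\
disjunctive, simple & 2 & NP & $\Sigma^p_2$ & $\Pi^p_2$ & $\Sigma^p_3$ &
  $\Sigma^p_4$\\
disjunctive, atomic heads or general & 3 & $\Sigma^p_2$ & $\Sigma^p_3$ &
  $\Pi^p_3$ & $\Sigma^p_4$ & $\Sigma^p_5$\\
\hline
\end{tabular}
\caption{Theorem~\ref{th:main} written out. The entries are those of Table~2
of \citet{SE25}.}
\end{table}

\paragraph{Derivation of the results.}
The upper bounds follow by guessing and checking. The lower bounds for
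(R1)--(R3) are the case $W=\emptyset$ of Lemmas~\ref{lem:as}
and~\ref{lem:brave}. Theorem~\ref{th:wv} gives (E1) directly, and it gives
(E2) when applied to a saturated formula.

\begin{example}
We unfold the reduction for the highest entry. Given a closed formula
$\exists X_1\forall X_2\exists X_3\forall X_4\exists X_5\,\varphi$ with
$X_5\neq\emptyset$, saturate twice:
\[
\psi=\sat_{X_3,X_4,g}\bigl(\sat_{X_1,X_2,a}(\neg\varphi)\bigr).
\]
The given formula is true iff $a$ is true in some world view of
\begin{align*}
&\hat w\leftarrow\naf\neg\hat w,\qquad w\leftarrow\neg\hat w
   &&(w\in X_1\cup X_1'\cup X_2\cup\{a\}),\\
&t,\qquad u\mid t &&(u\in X_3\cup X_3'\cup X_4\cup\{g\}),\\
&z\leftarrow\psi,\qquad\bot\leftarrow\neg z &&(z\in X_5),\\
&f\leftarrow\naf f\wedge\naf\neg g.
\end{align*}
\end{example}

\begin{remark}\label{rem:atom}
The caption of Table~2 of \citet{SE25} states hardness for atoms throughout,
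whereas their discussion of the epistemic-free entries speaks of literals.
Theorem~\ref{th:main} confirms the claim for atoms everywhere except for
(R3) in the disjunctive classes. There it must be read as a claim about
literals. Atomic queries lie in $\Pi^p_{k-1}$, so their
$\Pi^p_k$-hardness would collapse the polynomial hierarchy.
\end{remark}

\section{Related Work}\label{sec:rel}

\paragraph{The results.}
Theorem~\ref{th:fix} and the classification are due to \citet{SE25}, whose
proof is the closest earlier work. Many entries go back to \citet{S14} and
\citet{SE16,SE19}. The sequence $D_n$, and the minimality of the models that
it supports, are from \citet{S14}. Our upper bounds follow the usual
guess-and-check argument, which represents world views by guesses
\citep{Tr11,SE16,SE25}.

\paragraph{The ingredients.}
The individual devices in our reduction are also known. Saturation is due to
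\citet{EG93,EG95}, and choice by an even negative loop is standard. Testing
$\forall Z\,\psi$ by deriving $Z$ from $\psi$ is taken from \citet{SE19}.
Disjunctions with a shared second atom occur in the proof of Theorem~16 of
\citet{SE25}. Rule~\eqref{eq:check} comes from \citet{SE16}, as does the
loop $A\leftarrow\naf\neg A$, which serves there and in \citet{SE25} as a
single switch.

\paragraph{The difference.}
Those reductions choose an assignment by pairs $x\leftarrow\naf\bar x$ and
$\bar x\leftarrow\naf x$. Different assignments then give incomparable
guesses, and maximality has no effect until the program is rewritten. We use
one loop per input atom instead, which yields Theorem~\ref{th:wv}. This
removes the guarded rules, the saturation rules and the separate programs
for (E2). The parameters $W$ in Lemma~\ref{lem:brave} remove the
intermediate problems and the case distinction between classes at the
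epistemic level. No translation between semantics is needed.

\paragraph{Other work.}
\citet{EFHW24} lift the existence reduction of \citet{SE16}, including its
paired rules, to non-ground programs under the usual answer set semantics.
\citet{A25} relate rule-by-rule head selection to forks and justified
models, and show NP-completeness of model existence for the disjunctive
programs that they consider.

\section{Conclusion}\label{sec:concl}

We have derived the complexity of rational semantics for finite
propositional programs from one construction. It also explains the shape of
the classification. Starting from NP for brave inference, one level is added
by formulas in bodies, one by minimizing over head selections, one by
guessing epistemic negations, and one by maximizing that guess. The two
optimization steps are instances of the same classical identity. Whether a
similar representation gives tight bounds for non-ground programs is a
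question for future work.

\begin{thebibliography}{99}

\bibitem[Aguado et~al.(2025)]{A25}
Aguado, F., Cabalar, P., Mu\~niz, B., P\'erez, G., \& Vidal, C. (2025).
Comparing non-minimal semantics for disjunction in answer set programming.
arXiv:2507.18198.

\bibitem[Eiter et~al.(2024)]{EFHW24}
Eiter, T., Fichte, J.~K., Hecher, M., \& Woltran, S. (2024). Epistemic logic
programs: Non-ground and counting complexity. In \emph{Proc.\ IJCAI}.
Extended version: arXiv:2503.04731.

\bibitem[Eiter and Gottlob(1993)]{EG93}
Eiter, T., \& Gottlob, G. (1993). Propositional circumscription and extended
closed-world reasoning are $\Pi^P_2$-complete. \emph{Theoretical Computer
Science}, 114(2), 231--245. Erratum: 118(2), 315.

\bibitem[Eiter and Gottlob(1995)]{EG95}
Eiter, T., \& Gottlob, G. (1995). On the computational cost of disjunctive
logic programming: Propositional case. \emph{Annals of Mathematics and
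Artificial Intelligence}, 15, 289--323.

\bibitem[Fages(1994)]{F94}
Fages, F. (1994). Consistency of Clark's completion and existence of stable
models. \emph{Journal of Methods of Logic in Computer Science}, 1, 51--60.

\bibitem[Gelfond(1991)]{G91}
Gelfond, M. (1991). Strong introspection. In \emph{Proc.\ AAAI}, 386--391.

\bibitem[Gelfond and Lifschitz(1988)]{GL88}
Gelfond, M., \& Lifschitz, V. (1988). The stable model semantics for logic
programming. In \emph{Proc.\ ICLP/SLP}, 1070--1080.

\bibitem[Gelfond and Lifschitz(1991)]{GL91}
Gelfond, M., \& Lifschitz, V. (1991). Classical negation in logic programs
and disjunctive databases. \emph{New Generation Computing}, 9, 365--385.

\bibitem[Shen and Eiter(2016)]{SE16}
Shen, Y.-D., \& Eiter, T. (2016). Evaluating epistemic negation in answer
set programming. \emph{Artificial Intelligence}, 237, 115--135.

\bibitem[Shen and Eiter(2019)]{SE19}
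Shen, Y.-D., \& Eiter, T. (2019). Determining inference semantics for
disjunctive logic programs. \emph{Artificial Intelligence}, 277, 103165.

\bibitem[Shen and Eiter(2025)]{SE25}
Shen, Y.-D., \& Eiter, T. (2025). Refining Gelfond's rationality principle:
Towards more comprehensive foundational principles for answer set semantics.
arXiv:2507.01833.

\bibitem[Shen et~al.(2014)]{S14}
Shen, Y.-D., Wang, K., Eiter, T., Fink, M., Redl, C., Krennwallner, T., \&
Deng, J. (2014). FLP answer set semantics without circular justifications
for general logic programs. \emph{Artificial Intelligence}, 213, 1--41.

\bibitem[Stockmeyer(1976)]{St76}
Stockmeyer, L.~J. (1976). The polynomial-time hierarchy. \emph{Theoretical
Computer Science}, 3(1), 1--22.

\bibitem[Truszczy\'nski(2011)]{Tr11}
Truszczy\'nski, M. (2011). Revisiting epistemic specifications.
arXiv:1108.3279.

\bibitem[Tseitin(1968)]{T68}
Tseitin, G.~S. (1968). On the complexity of derivation in propositional
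calculus. In \emph{Studies in Constructive Mathematics and Mathematical
Logic, Part II}.

\bibitem[Wrathall(1976)]{W76}
Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1), 23--33.

\end{thebibliography}

\appendix
\section{Proofs of Theorems and Lemmas}\label{app}

\proofof{Theorem~\ref{th:fix}}
\ThFix*
\begin{proof}
By compactness, $D\models_I F$ implies $D_n\models_I F$ for some $n$. Hence
$D$ has the closure property~(a) of Definition~\ref{def:ws}.

$(\Longrightarrow)$ Condition~(b) and the closure of $D$ give
$\V\subseteq D$, by induction along $\prec_h$. For $p\in I$, the set $S$
in~(c) thus lies in $D$. By closure, so do $H_1,\dots,H_m$. Hence
$D\models_I p$.

$(\Longleftarrow)$ Take $\V=D$. Order the heads by the first stage that
contains them, and the atoms $p\in I$ by the first $n$ with
$D_n\models_I p$. A head in $D_{n+1}\setminus D_n$ has a rule with body $B$
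such that $D_n\models_I B$, and $B$ holds in $I$ by~\eqref{eq:sound}. So
$\V$ has the required form, and (b) holds with $S=D_n$. Now let $p\in I$.
The empty interpretation shows that $D_0\not\models_I p$, so there is an $n$
with $D_n\not\models_I p$ and $D_{n+1}\models_I p$. By compactness,
$D_n\cup\{H_1,\dots,H_m\}\models_I p$ for some
$H_1,\dots,H_m\in D_{n+1}\setminus D_n$, and necessarily $m\ge1$. Thus (c)
holds with $S=D_n$.
\end{proof}

\proofof{Lemma~\ref{lem:sat}}
\LemSat*
\begin{proof}
Solutions that differ on $X$ are incomparable, because of $X'$. Fix
$\xi\subseteq X$ and put $\xi^*=\xi\cup\{x':x\in X\setminus\xi\}$. The
solutions that meet $X$ in $\xi$ are $\xi^*\cup Y\cup\{g\}$ and its proper
subsets $\xi^*\cup\eta$, where $\eta\subseteq Y$ and $\Theta(\xi,\eta)$ is
true. Only the first contains $g$, and it is minimal iff no such $\eta$
exists.
\end{proof}

\proofof{Lemma~\ref{lem:as}}
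\LemAS*
\begin{proof}
Let $I$ be a well-supported model. Atoms of $W$ are derived only by the
facts, so $I\cap W=\sigma$. The constraints give $Z\subseteq I$. If $d=1$,
then $t\in I$. If $d=0$, then $I$ contains one of $u,\bar u$ because it is a
model, and not both, because then neither could be derived. So
$I=\sigma\cup\tau^+\cup Z$ for some $\tau\subseteq U$.

We claim that a set $I$ of this form is a well-supported model iff
$\Theta(\sigma,\tau)$ is true. It satisfies the facts and the rules that
choose $U$. If $d=1$, select $u$ from $u\mid t$ whenever $u\in\tau$, and $t$
otherwise. For either value of $d$ we then have
$\sigma\cup\tau^+\subseteq D_1$. For $b=0$ the claim follows, as the
constraints hold iff $\Theta(\sigma,\tau)$ does.

For $b=1$, the set $I$ is always a model. If $\Theta(\sigma,\tau)$ is true,
then $\psi$ holds in every set between $D_1$ and $I$, so $D_2=I$. Otherwise
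some $J=\sigma\cup\tau^+\cup\zeta$ with $\zeta\subseteq Z$ falsifies $\psi$.
Under any selection, $D_n\cap Z=\emptyset$ implies
$D_n\subseteq J\subseteq I$, and hence $D_{n+1}\cap Z=\emptyset$
by~\eqref{eq:atomic}. As $Z\ne\emptyset$, we get $D\ne I$. This proves the
claim.

Finally, the sets $\tau^+$ are pairwise incomparable if $d=0$, and are
ordered like the sets $\tau$ if $d=1$.
\end{proof}

\proofof{Lemma~\ref{lem:brave}}
\LemBrave*
\begin{proof}
Write $\Psi$ as $\exists X\,\Theta$ if $d=0$, and as
$\exists X\forall Y\,\neg\Theta$ if $d=1$, where $\Theta$ is a
$\forall_b$-formula. We may assume that $\Theta$ is a test. For $b=1$, add a
dummy quantified atom if necessary. For $b=0$, convert $\Theta$ to
$\exists T\,C$ with $C$ in CNF, and absorb $T$ into $X$ if $d=0$ and into
$Y$ if $d=1$.

If $d=0$, take $P=P(\neg g\vee\Theta)$ with $U=X\cup\{g\}$ and $g$ fresh.
Here $\neg g$ is added to each clause, or moved inside $\forall Z$, to
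obtain a test. For every $\sigma$ this test has a solution, and it has one
containing $g$ iff $\Psi(\sigma)$ is true. Apply Lemma~\ref{lem:as}.

If $d=1$, take $P=P(\sat_{X,Y,g}(\Theta))$ with
$U=X\cup X'\cup Y\cup\{g\}$. Apply Lemma~\ref{lem:sat} to
$\Theta(\sigma,X,Y)$, and then Lemma~\ref{lem:as}.
\end{proof}

\proofof{Theorem~\ref{th:wv}}
\ThWV*
\begin{proof}
The first assertion follows from Lemma~\ref{lem:brave}, since the added
rules are simple and normal.

Let $\Phi$ be admissible. If $\naf f\notin\Phi$, the only rule for $f$ in
the reduct has the conjunct $\neg f$ in its body. Then no answer set
contains $f$, so $\naf f$ is true, a contradiction. Thus $\naf f\in\Phi$. If
also $\naf\neg g\in\Phi$, then $f$ is a fact of the reduct and $\naf f$ is
false, again a contradiction. So $\Phi$ has the form
\[
\Phi_\sigma=\{\naf f\}\cup\{\naf\neg\hat w : w\in W\setminus\sigma\}
\qquad\text{for some }\sigma\subseteq W.
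\]

For any $\sigma\subseteq W$, the reduct $Q=E(\Theta)^{\Phi_\sigma}$ consists
of $P$ and the rules
\[
\hat w\ \ (w\in W\setminus\sigma),\qquad
\hat w\leftarrow\hat w\ \ (w\in\sigma),\qquad
w\leftarrow\neg\hat w\ \ (w\in W),\qquad f\leftarrow g.
\]
Call $f$ and the $\hat w$ \emph{new} atoms. By~\eqref{eq:atomic}, the rule
$\hat w\leftarrow\hat w$ never adds an atom to a stage. So a well-supported
model of $Q$ contains $\hat w$ iff $w\notin\sigma$, contains $w$ iff
$w\in\sigma$, and contains $f$ iff it contains $g$. It therefore has the
form
\[
\widehat I=I\cup\{\hat w:w\in W\setminus\sigma\}\cup\{f : g\in I\},
\]
where $I$ has no new atoms and $I\cap W=\sigma$. Every well-supported model
$I$ of $P\cup\sigma$ also has these two properties.

Fix any $I$ with these properties. The set $\widehat I$ satisfies the added
rules, and $P$ contains no new atoms. Hence $\widehat I$ is a model of $Q$
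iff $I$ is a model of $P\cup\sigma$, and in that case the same heads can be
selected in $P$. For matching selections, the two sequences $D_n$ agree
outside the new atoms, by induction on $n$: the rules
$w\leftarrow\neg\hat w$ supply exactly $\sigma$ from stage~1 on, and the
bodies in $P$ do not depend on new atoms. Moreover, each
$\hat w\in\widehat I$ is derived at stage~1, and $f$ is derived one stage
after $g$. So $\widehat I$ is well-supported in $Q$ iff $I$ is
well-supported in $P\cup\sigma$. Since $I\subseteq J$ iff
$\widehat I\subseteq\widehat J$, we obtain
\[
\AS(Q)=\{\widehat I : I\in\AS(P\cup\sigma)\}\neq\emptyset .
\]

In this collection, $\naf\neg\hat w$ is true iff $w\notin\sigma$. By
Lemma~\ref{lem:brave}, $\naf\neg g$ is false iff $\Theta(\sigma)$ is true,
and in that case no member contains $f$, so $\naf f$ is true. Thus
$\Phi_\sigma$ is admissible iff $\sigma$ is a solution of $\Theta$. As
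$\Phi_\sigma\subseteq\Phi_\rho$ iff $\rho\subseteq\sigma$, the theorem
follows from~\eqref{eq:wv}.
\end{proof}

\proofof{Theorem~\ref{th:main}}
\ThMain*
\begin{proof}
\emph{Hardness.} For (R1), apply Lemma~\ref{lem:as} with $d=0$ and
$W=\emptyset$. The normal program $P(\Theta)$ has an answer set iff
$\exists U\,\Theta$ is true, which is $\Sigma^p_{1+b}$-hard to decide. The
disjunctive classes inherit this bound.

For (R2) and (R3), apply Lemma~\ref{lem:brave} with $W=\emptyset$, and query
$g$ and $\neg g$, respectively. In the program for $d=0$, the query $\neg g$
can be replaced by the atom $\bar g$. So (R3) for atoms is
$\Pi^p_{1+b}$-hard in the normal classes, and hence in the disjunctive ones.

For (E1), write a closed $\exists_{k+1}$-formula as $\exists W\,\Theta$ with
a $\forall_k$-formula $\Theta$. It is true iff $\Theta$ has a minimal
solution. By Theorem~\ref{th:wv}, this holds iff $E(\Theta)$ has a world
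view.

For (E2), write a closed $\exists_{k+2}$-formula as
$\exists X\forall Y\,\neg\Theta$ with a $\forall_k$-formula $\Theta$. By
Lemma~\ref{lem:sat} and Theorem~\ref{th:wv}, it is true iff the atom $a$ is
true in some world view of $E(\sat_{X,Y,a}(\Theta))$.

\smallskip
\emph{Membership.} We use the following observation twice. Suppose that the
input determines a family of subsets of a set of polynomial size, and that
membership in the family is in $\Sigma^p_m$, where $m\ge1$.
\begin{enumerate}
\item[(i)] Existence of a minimal member is in $\Sigma^p_m$, since it just
means that the family is nonempty.
\item[(ii)] Existence of a minimal member with a property in
$\mathrm{P}^{\Sigma^p_m}$ is in $\Sigma^p_{m+1}$. Guess the set, and use the
oracle to check membership, the property, and the absence of a smaller
member.
\end{enumerate}
The same holds for maximal members.

The first family consists of the well-supported models $I$ of an
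epistemic-free program $\Pi$. They contain only atoms of $\Pi$: for any
other atom $p\in I$, the set $I\setminus\{p\}$ would satisfy $D$, contrary
to Theorem~\ref{th:fix}. To test membership, check that $I$ is a model,
guess a selection, compute $D$, and apply Theorem~\ref{th:fix}. The number
of stages needed is at most the number of rules. Each test $D_n\models_I B$
is a coNP query. For simple programs it is polynomial, because it says that
each conjunct of $B$ holds in both $D_n$ and $I$. So membership is in
$\Sigma^p_{1+b}$.

Now (i) gives the bound for (R1), and (ii) gives the bound for (R2) when
$d=1$. When $d=0$, no minimality test is needed. Indeed, a model
$J\subseteq I$ of a normal program $\Pi$ is also a model of the selection
for $I$. If $I$ is well-supported, then $J=I$ by~\eqref{eq:sound} and
Theorem~\ref{th:fix}. Thus (R2) is in $\Sigma^p_k$ in all cases. Task (R3)
is the complement of (R2) for $\neg F$. Every well-supported model contains
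an answer set, so an atom is missing from some answer set iff it is missing
from some well-supported model. Hence (R3) for atoms is in $\Pi^p_{1+b}$.

The second family consists of the admissible guesses of a program $\Pi$.
After simplifying bodies, $\Pi^\Phi$ stays in the class of $\Pi$.
Admissibility is decided by (R2) queries to $\Pi^\Phi$: one for $\top$, and
one for $\neg G$ for each $\naf G$ in $\Pi$. Truth of an epistemic formula
in $\AS(\Pi^\Phi)$ is decided by one such query for each of its epistemic
negations, followed by one (R3) query. Both problems are therefore in
$\mathrm{P}^{\Sigma^p_k}\subseteq\Sigma^p_{k+1}$. By~\eqref{eq:wv}, items
(i) and (ii) with $m=k+1$ give the bounds for (E1) and (E2).
\end{proof}

\end{document}
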